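# Finiteness and Classification of Critical Clearing Time Singularities in Generic Constrained Systems With an Energy Function

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sensitivity formulas for the critical clearing time (CCT) of an inequality constrained power system describe one instability mechanism near one parameter value. They do not say how often the mechanism changes, or what the CCT does when it changes. This paper answers both questions for a scalar parameter and any state dimension $n\ge2$, with the CCT defined as the first unsafe clearing time. The post-fault system is assumed to have an energy function and to satisfy nonresonance and transversality conditions that allow saddle-node bifurcations and saddle connections. For almost every small polynomial perturbation of the constraints and the fault-on trajectory, we prove that the CCT is smooth and obeys one of three known sensitivity formulas outside a *finite* set of parameter values. Every singularity is of one of seven explicit types. These include corners, jumps, and power laws whose exponents are set by the eigenvalues of an unstable equilibrium. Under the same assumptions there can be infinitely many safe clearing windows, and the supremum of the safe clearing times can have infinitely many discontinuities. Finiteness fails for the CCT itself if a periodic orbit is allowed on the stability boundary.

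## I. Introduction

Protection and ride-through settings confine a power system to a feasible region of its state space. A fault is survived only if the trajectory stays in this region and returns to the stable equilibrium point (SEP). The CCT measures how long a fault may last before either requirement fails. A planner who changes inertia, dispatch or a relay setting needs to know the CCT over the whole range of that change.

Chiang, Hirsch and Wu [3] characterized the stability boundary of unconstrained systems, and Praprost and Loparo [4] treated constrained ones. Sharma, Pushpak, Chinde and Dobson [5] differentiated the CCT when the critical trajectory converges to an unstable equilibrium point (UEP). Mishra, Pal and Centeno [1] added formulas for immediate violation and for grazing of a constraint. They observed that the relevant part of the boundary can change structurally with a parameter, and left the treatment of such changes open. The extended version [2] excludes equilibria on the feasibility boundary and assumes that unstable manifolds are transversal to the grazing surfaces. Both conditions can fail unavoidably along a parameter path. For unconstrained systems, Fisher and Hiskens [6] proved continuity of the stability boundary, and Fisher [7] obtained smoothness results at generic points of the recovery boundary. These results concern small parameter neighborhoods in which hyperbolicity and transversality hold.

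In this paper, we describe the CCT on an entire compact parameter interval, through all structural changes. We assume an energy function and nondegenerate post-fault dynamics, and we take the constraints and the fault-on trajectory to be generic. The CCT then has finitely many singularities, and we give an exhaustive list of them.

Counting codimensions cannot prove this, because the set of safe clearing times can undergo infinitely many bifurcations under the same assumptions (Section V). The main idea is that these bifurcations cannot accumulate at a *first* failure, since an oscillation that accumulates at a clearing time also forces an earlier failure.

Several ingredients are classical. The finite-time singularities are of the kind found in parametric semi-infinite optimization [8]. The saddle passage expansions go back to Shilnikov [9], [10]. We also use the normal forms of [11], [12] and parametric transversality [14].

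## II. Constrained Systems Under Parameter Variation

### A. Safe Clearing Times and Instability Mechanisms

The post-fault system is

$$\dot x=f(x,p),\qquad h_k(x,p)>0,\quad k=1,\dots,n_h, \tag{1}$$

where $x\in\mathbb R^n$, $n\ge 2$, and $p$ lies in a compact interval $I$. Its flow is $\varphi_u$, where $u$ is the time since clearing, and $L$ denotes differentiation along $f$. The fault-on trajectory is $\gamma(t,p)$, $0\le t\le T$. Finitely many further limits may apply only during the fault. Evaluated along $\gamma$, they read $b_j(t,p)>0$. All data are $C^\infty$.

Fix a bounded open set $\Omega$, and let $K_p=\{x\in\bar\Omega: h_k(x,p)\ge0\ \forall k\}$. A point of $K_p$ is *strictly feasible* if every $h_k$ is positive there. The constrained stability region $S_p$ consists of the points whose forward orbits are strictly feasible and converge to the SEP $x_s(p)$. The pair $z=(t,p)$ is *safe* if $\gamma(z)\in S_p$ and all $b_j(z)>0$. The CCT is

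$$\tau(p)=\min\{t:(t,p)\text{ is unsafe}\}. \tag{2}$$

A *contact* of a nonconstant orbit in $K_p$, or of an equilibrium in $K_p$, is a point of it together with an index $k$ for which $h_k=0$ there. The contacts of $z$ are those of the forward orbit of $\gamma(z)$, if it is nonconstant, together with any equalities $b_j(z)=0$.

Each of the three mechanisms of [1] has a smooth local *defining function* $m(z)$.

1. *Immediate contact.* Here $m=b_j(z)$, or $m=h_k(\gamma(z),p)$ with $Lh_k>0$.
2. *Grazing contact.* Here $h_k=Lh_k=0<L^2h_k$ at some $u>0$, and $m$ is the corresponding local minimum of $h_k$ along nearby orbits.
3. *Convergence to a type-1 UEP.* Here $m$ is an equation of the local stable manifold, evaluated at $\varphi_U\gamma(z)$ for a large $U$.

The contacts in mechanisms 1 and 2 are called *simple*. A contact at $u=0$ with $Lh_k=0<L^2h_k$ is called *tangential*. Wherever $\tau$ follows a simple zero of $m$,

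$$\tau'(p)=-m_p/m_t. \tag{3}$$

Expressing (3) through trajectory sensitivities gives the formulas of [1], [2] and [5].

### B. Equilibria and Their Unstable Sets

A *type-$d$* equilibrium is hyperbolic with $d$ unstable eigenvalues, and a *sink* has type 0. A *saddle-node* will always be quadratic and generically unfolded by $p$. Its *index* is the number of eigenvalues with positive real part.

An equilibrium is *nonresonant* if its nonzero eigenvalues $\lambda_i$ satisfy three conditions: they are simple, none equals $\sum n_i\lambda_i$ with integers $n_i\ge0$ and $\sum n_i\ge2$, and no real one equals the real part of a nonreal one. The *leading* stable eigenvalues are those with the largest real part, denoted by $-\sigma$.

We use the following normal form theorem [11], [12]. For every finite $r$, near a nonresonant hyperbolic equilibrium at $p=p_0$ there are state coordinates, jointly $C^r$ in $(x,p)$, in which

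$$\dot v=\Lambda(p)v,\qquad \dot w=A(p)w. \tag{4}$$

Near a nonresonant saddle-node there are such coordinates in which

$$\dot\xi=g(\xi,p),\qquad \dot v=\Lambda(\xi,p)v,\qquad \dot w=A(\xi,p)w, \tag{5}$$

with $g=g_\xi=0$, $g_{\xi\xi}>0$ and $g_p\ne0$ at $(0,p_0)$. Here $v$ is unstable and $w$ is stable. In (4) we take the matrices in real canonical form. A scalar $\Lambda$ is written $\lambda$.

A *fan* is the two-dimensional unstable set of a type-2 equilibrium or of an index-1 saddle-node. A *separatrix* is an orbit issuing from a type-1 equilibrium or an index-0 saddle-node, or one of the two strong unstable orbits of a fan whose eigenvalues are real and distinct.

A separatrix is *regular* if it leaves $\bar\Omega$, converges to a sink, or lies in the interior of the stable set of an index-0 saddle-node. A fan is *regular* if its separatrices are regular and each of its other orbits leaves $\bar\Omega$, converges to a sink, or is a transversal intersection of the fan with the stable manifold of a type-1 equilibrium.

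Finally, consider a section $\{v=\varepsilon\}$ across a separatrix of a type-1 equilibrium in coordinates (4). A function $F(w,p)$ on it is *nondegenerate* if

$$F_p(0,p_0)\ne0\quad\text{and}\quad F_w(0,p_0)\text{ annihilates no eigenvector of }A(p_0). \tag{6}$$

### C. Assumptions

Only equilibria in $\bar\Omega$ are considered.

**(A1)** The SEPs $x_s(p)$ form a smooth family of strictly feasible sinks. For every $p$, the pair $(0,p)$ is safe, $\gamma(T,p)\notin K_p$, and $K_p\cap\partial\Omega=\emptyset$. Also, $\partial h_k/\partial x\ne0$ wherever $h_k=0$ in $\bar\Omega$.

**(A2)** For every $p$, a continuous energy function $V$ decreases strictly along nonconstant orbits in $\bar\Omega$.

**(A3)** Outside a countable set $B\subset I$, all equilibria are hyperbolic and the separatrices of the type-1 equilibria are regular. At each $p\in B$, one of the following occurs.

- *Saddle connection.* The same conditions hold, except that one separatrix of a nonresonant type-1 equilibrium converges to another type-1 equilibrium $e'$. The local equation $F$ of $W^s(e')$ satisfies (6).
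- *Saddle-node.* Exactly one equilibrium is nonhyperbolic, and it is a nonresonant saddle-node. Its separatrices and fan, if any, are regular, as are the separatrices of all type-1 equilibria.

**(A4)** Outside a set $E\supset B$ of measure zero, the equilibria of types 1 and 2 are nonresonant and all fans are regular.

Assumptions (A3) and (A4) concern $f$ alone. They are nondegeneracy conditions of the kind customary for one-parameter families [10], [13].

The field $f$ is never perturbed. We add a polynomial in $x$ to each $h_k$, and a polynomial in $t$ to each $b_j$ and to each component of $\gamma$. All these polynomials have degree at most three, and $\theta$ denotes their coefficient vector. Safety is an open condition in $(t,p,\theta)$. Hence (A1) persists for small $\theta$, and $\tau$ is lower semicontinuous with $0<\tau<T$.

### D. Characterization of the CCT Curve

**Theorem 1.** *Assume (A1)–(A4). For Lebesgue almost every sufficiently small $\theta$, the following hold.*

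*(i) There is a finite set $\Sigma\subset I$ such that, on each component of $I\setminus\Sigma$, the CCT is $C^\infty$ and follows a simple zero of the defining function of one mechanism. In particular, (3) holds there.*

*(ii) At every interior point $p_0$ of $I$, one row of Table I applies.*

*(iii) One-sided limits of $\tau$ exist everywhere. On a side where $\tau$ jumps, it approaches its limit according to one of the one-sided expansions in Table I.*

In the table, $e$ is the limit of the critical orbit, which starts at $\gamma(\tau(p_0),p_0)$. We write $\Delta=\pm(p-p_0)$ with a suitable sign, and $\Delta_+=\max(\Delta,0)$. The functions $\tau_0,\tau_1$ are smooth and equal $\tau(p_0)$ at $p_0$, and $c>0$. A *jump* means that the one-sided limit exceeds $\tau(p_0)$.

**Table I. Local forms of the CCT**

| Row | Event | CCT near $p_0$ |
|---|---|---|
| 1 | One mechanism, crossed transversally | $\tau_0$ |
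| 2 | Two simultaneous mechanisms | $\min(\tau_0,\tau_1)$, with different slopes |
| 3 | Tangential contact at clearing | $\tau_0-(c+o(1))\Delta_+^2$ |
| 4 | Type-1 $e$ lies on a constraint | $\tau_0-(c+o(1))\Delta_+^{1+\lambda/\sigma}$ |
| 5 | A separatrix of type-1 $e$ grazes a constraint or is a saddle connection | $\tau_0-(c+o(1))\Delta_+^{\lambda/\sigma}$ |
| 6 | One mechanism with $m_t=0$, or $e$ is an index-0 saddle-node | $\tau(p_0)-(c+o(1))\Delta^{1/2}$ for $\Delta>0$; a jump on the other side |
| 7 | $e$ has type 2 | For real unstable eigenvalues $\lambda_1<\lambda_2$: on each side, a jump or $\tau_0+O(\lvert\Delta\rvert^{\lambda_2/\lambda_1})$. For nonreal ones: jumps on both sides |
| 8 | $e$ is an index-1 saddle-node | $\tau_0+O(\lvert\Delta\rvert^N)$ for every $N$ on the side where $e$ splits; the same or a jump on the other side |

*In rows 4 and 5, the leading stable eigenvalue of $e$ is necessarily real.*

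## III. Derivation of the Classification

### A. Overview

Section III-B limits the number of simultaneous degeneracies. Section III-C extracts the restrictions that come from being a first failure. Sections III-D to III-H locate that failure on one side of an arbitrary parameter value, and Section III-I concludes by compactness.

Equilibria are isolated by (A3). Therefore (A2) implies that every forward orbit in $K_p$ converges to an equilibrium.

### B. Generic Contacts

For each $r\ge5$, fix countably many charts (4), (5) covering the nonresonant equilibria. Suppose the orbit of $\gamma(z)$ stays in $K_p$ and converges to $e$. Call $\varphi_U\gamma(z)$, for a large integer $U$, its *entry point*. The *defining functions at $z$* are:

- one function $m$ for each simple contact;
- the two functions $h_k(\gamma)$ and $Lh_k(\gamma)$ for each tangential contact;
- the components of $v$ at the entry point, or local equations of $W^s(e)$ if $e$ is resonant;
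- the coordinate $\xi$ of the entry point, if $e$ is a saddle-node and this coordinate vanishes.

Call $z$ *special* if $p\in B$, or if an equilibrium or separatrix contained in $K_p\cap\{V\le V(e)\}$ has a contact.

**Lemma 1.** *For almost every small $\theta$, the following hold for all $p$ and all such $z$.*

*(G1) The equilibria and separatrices contained in $K_p$ have at most one contact in total. If there is one, then $p\notin E$ and its defining function $\mu(p)$ has $\mu'\ne0$. For an equilibrium, $\mu$ is the value of $h_k$. On a separatrix, the contact is simple.*

*(G2) Every contact of $z$ is simple or tangential. There are at most two defining functions at $z$, and at most one if $z$ is special. Their differentials in $(t,p)$ are independent, and each satisfies $(m_t,m_{tt})\ne(0,0)$. If the applicable bound is attained, each has $m_t\neq0$. If there are two, then $p\notin E$.*

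*(G3) Suppose $e$ has type 1, and either $e$ or one of its separatrices has a contact, or one of its separatrices is the saddle connection. Then the $w$-coordinate of the entry point has a nonzero component along every eigenvector of $A$. For a contact at $e$, the differential of $h_k$ annihilates no eigenvector at $e$. For a separatrix contact, the defining function satisfies (6).*

*(G4) Suppose $e$ has a fan. An orbit of this fan contained in $K_p$ has at most one contact, and none if it converges to a type-1 equilibrium. Such a contact is simple, and its defining function has nonzero derivative across the fan.*

*Proof.* Consider a $C^2$ system $\Phi(y,\theta)=0$ of $j$ equations in $i\le j+1$ unknowns, with $\Phi_\theta$ onto. By parametric transversality [14], for almost every $\theta$ the matrix $\Phi_y$ is onto at every solution. In particular, there is no solution if $j>i$.

If $j=i$ and $p$ is an unknown, we can also exclude solutions with $p\in E$. Indeed, the solution manifold in $(y,\theta)$ has the dimension of $\theta$-space and projects submersively to $p$. Its part over $E$ is therefore null, and so is the image of that part in $\theta$-space.

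Countably many local systems cover all the cases below. Their $\theta$-derivatives are onto because of the following block triangular structure.

- Translations of $\gamma$ move the coordinates of the entry point freely.
- Variations of $h_k$ and $b_j$ leave those coordinates fixed and move the contact equations freely. Adding $\delta h$ changes the defining function of a simple contact at $x$ by $\delta h(x)$, to first order. Cubic polynomials can prescribe three values at distinct points, a value and a first-order jet at distinct points, or one third-order jet. The points used for any one constraint are distinct, since nonconstant orbits are injective, different orbits are disjoint, and $V>V(e)$ on a nonconstant orbit converging to $e$.
- Adding to $\gamma$ or $b_j$ a quadratic polynomial that vanishes at $t$ leaves all the preceding equations fixed. It moves $m_t$ and $m_{tt}$ freely for any one defining function, because each of these, other than $b_j$, has a nonzero gradient with respect to the clearing state.

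It remains to count equations. A nonsimple contact in the interior of an orbit contained in $K_p$ is a degenerate minimum, so $h_k=Lh_k=L^2h_k=L^3h_k=0$. These four equations involve at most three unknowns: $p$, the time along the orbit, and either $t$ or a coordinate $\vartheta$ across a fan. An initial contact that is neither simple nor tangential gives three equations in $(t,p)$. Both are excluded.

For (G1), the only unknown is $p$, and there is none when $p\in B$ is fixed. One contact makes the system square, or overdetermined if $p\in B$. Two contacts make it overdetermined.

For (G2), the unknowns are $(t,p)$. Being special either fixes $p\in B$ or adds the equation $\mu=0$. This gives the bounds, the independence and the avoidance of $E$. Adding $m_t=0$ to a square system makes it overdetermined, and so does imposing $m=m_t=m_{tt}=0$.

In (G3), the system is already square, so no further real coordinate of the entry point can vanish. Failure of an eigenvector condition adds an equation $dh_k(x)\nu=0$ with a real $\nu\ne0$. On a separatrix, $\nu$ is the image under the linearized flow of a vector tangent to the section, so it is not parallel to $f(x)$. The added equation is thus independent of the contact equations.

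For (G4), use the unknowns $(t,p,\vartheta)$, omitting $p$ at a saddle-node. The equations $v=0$ and one contact equation form a square system. Since $v$ does not involve $\vartheta$, regularity gives the nonzero derivative. A second contact overdetermines the system. So does a connection to a type-1 equilibrium, which is transversal by (A3) or (A4) and hence determines $\vartheta$. ∎

From now on, $\theta$ is fixed as in Lemma 1.

### C. Restrictions at a First Failure

Translate a given parameter value to $0$ and consider the side $p>0$. The other side is obtained by reversing $p$.

A state is *good* if some neighborhood of it lies in $S_p$ for all small $p>0$. It is *bad* if some neighborhood is disjoint from $S_p$ for all small $p>0$. Both properties are open. The SEP is good, while the other sinks and all points outside $K_0$ are bad. Under the flow at $p=0$, badness propagates backward, and both properties propagate in both directions along strictly feasible orbit segments.

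Call $z^*=(t^*,0)$ *exposed* if $0<t^*\le\liminf_{p\downarrow0}\tau(p)$.

**Lemma 2.** *Let $z^*$ be exposed.*

*(a) The closure of the union of the forward orbits of $\gamma(t,0)$, $t\le t^*$, contains no bad point. Also, $b_j(t,0)\ge0$ for $t\le t^*$.*

*(b) Let $F$ be continuous on $[t_1,t_2]\times[0,\delta)$, where $t_2<t^*$, and let its zeros with $p>0$ be unsafe. Then $F(\cdot,0)$ does not take both signs.*

*Proof.* For every $t_2<t^*$, the segment $[0,t_2]\times\{p\}$ is safe for all small $p>0$. Part (a) follows because badness is open and propagates backward. In (b), two opposite signs would persist for small $p$ and produce a zero on this segment. ∎

**Lemma 3.** *A regular separatrix with no bad point lies in $K_0$. If it also has no contact, all its points are good. At an index-0 saddle-node in $K_0$, the nearby points with $\xi<0$ are bad if $g_p<0$, and the saddle-node itself is good or bad if $g_p>0$.*

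*Proof.* The first assertion is immediate. If the separatrix converges to a sink, that sink is not bad and so is $x_s$. This proves the second assertion in that case.

At a saddle-node value, (G1) excludes contacts of equilibria and separatrices. If $g_p<0$, then for small $p>0$ the points in question converge to a new sink, different from $x_s$. If $g_p>0$, every orbit starting close to the saddle-node reaches $\xi=\varepsilon$ after a long time, and hence close to the outgoing separatrix. By (A2), that separatrix cannot return within $\bar\Omega$, so it leaves $\bar\Omega$ or converges to a sink. Its initial arc is therefore good or bad, and the saddle-node inherits this property.

Finally, if a separatrix without bad points lies in the interior of the stable set of the saddle-node, then $g_p>0$ and the saddle-node is good. This completes the second assertion. ∎

**Proposition 1.** *At an exposed point $z^*$, one of the following holds.*

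*(J) Every $z$ near $z^*$ with $p>0$ is safe.*

*(C) As $p\downarrow0$, $\tau(p)$ tends to $t^*$ with a one-sided expansion from Table I. For all small $p>0$, it follows a simple zero of the defining function of one mechanism.*

The proof occupies Sections III-D to III-H. It suffices to find the first unsafe time near $t^*$, since exposure excludes earlier ones. Although the charts are only $C^r$, each branch obtained is $C^\infty$ for $p>0$, by the implicit function theorem applied to the smooth defining function of its mechanism.

By Lemma 2, the orbit of $\gamma(z^*)$ lies in $K_0$ and its limit $e$ is not bad. By (G2), $e$ is $x_s$, has type 1 or 2, or is a saddle-node of index 0 or 1.

If $e$ has type 1, let $s$ be the defining function of its stable manifold. By (G2), we may choose its sign so that $s(t,0)>0$ just before $t^*$. Orbits with small $s>0$ follow the orbit of $\gamma(z^*)$, pass near $e$, and then follow one separatrix $\Gamma$. By Lemma 2, $\Gamma$ has no bad point. Lemma 3 leaves three possibilities:

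- $e$ is strictly feasible and $\Gamma$ is good (Section III-D);
- $e$ has a contact (Section III-E);
- $\Gamma$ has a contact or is the saddle connection (Section III-F).

For the last two cases we need an elementary expansion. Suppose that a real linear functional $\ell$ annihilates no eigenvector of $A(0)$, and that $w_0$ has a nonzero component along each. Then

$$\ell e^{A(0)u}w_0=e^{-\sigma u}\big(P(u)+o(1)\big),\qquad u\to\infty. \tag{7}$$

If the leading eigenvalue is real, $P$ is a nonzero constant. Otherwise, $P$ is a nonzero real trigonometric sum with mean zero. Being almost periodic, it then satisfies $\liminf P<0<\limsup P$.

### D. Finite-Time Singularities

Suppose that $e$ is good, or that $e$ has type 1 and is strictly feasible with $\Gamma$ good. First let all contacts be simple. Consider their defining functions, together with $s$ if $e$ has type 1. Near $z^*$ and for $p>0$, a point is safe if all these functions are positive, and unsafe if one vanishes. Each is nonnegative just before $t^*$ at $p=0$. Hence each has $m_t<0$, or $m_t=0<m_{tt}$.

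With no such function, (J) holds. With one function and $m_t<0$, the implicit function theorem gives row 1. With two functions, both have $m_t<0$. The first failure is the smaller zero, and independence of the differentials makes the slopes different. This is row 2.

If $m_t=0$, there is only one function and $m_p\ne0$. For $m_p>0$ we obtain (J). For $m_p<0$, the first zero is simple and equals $t^*-(1+o(1))\sqrt{-2m_pp/m_{tt}}$. This is row 6.

A tangential contact accounts for both defining functions, $m=h_k(\gamma)$ and $\alpha=Lh_k(\gamma)$. The minimum of $h_k$ over small $u\ge0$ equals $m$ when $\alpha\ge0$. It equals $m-\kappa\alpha^2$ when $\alpha\le0$, where $\kappa$ is smooth and positive. This minimum is $C^1$ and has negative $t$-derivative. On the curve $t=\tau_0(p)$ where $m=0$, independence gives $\alpha=\alpha_1p+O(p^2)$ with $\alpha_1\ne0$. Thus $\tau=\tau_0$ if $\alpha_1>0$. If $\alpha_1<0$, the first failure is a grazing contact at $\tau_0-(c+o(1))p^2$. This is row 3.

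### E. A Type-1 UEP on the Feasibility Boundary

By (G1), (G2) and Lemma 3, we have $0\notin E$ and $s_t<0$, the point $z^*$ has no contact, and $\Gamma$ is good. Use (4), and take $s$ to be the $v$-coordinate of the entry point. We may use $(s,p)$ as coordinates near $z^*$. Let $t=\tau_0(p)$ be the smooth curve $s=0$.

Measuring time from entry, the orbit is $(se^{\lambda u},e^{Au}w_0(s,p))$. The quantities $\lambda$, $\sigma$ and $\rho=\lambda/\sigma$ are evaluated at $p$.

Let $\beta v+\ell w$ be the linear part of the active constraint at $e$ for $p=0$. We have $\beta>0$, by (G3) and because $\Gamma\subset K_0$. Along the orbit of $\gamma(z^*)$, the constraint is nonnegative and has the expansion (7). The leading eigenvalue is therefore real, and $P=a>0$.

Consequently, there are $u_1$ and $\varepsilon$ such that, for $z$ near $z^*$ with $s>0$,

$$h_k=\mu(p)+\tilde\beta\,se^{\lambda u}+\tilde a\,e^{-\sigma u},\qquad \tilde\beta\ge\beta/2,\quad \tilde a\ge a/2, \tag{8}$$

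as long as $u\ge u_1$ and $se^{\lambda u}\le\varepsilon$. No violation occurs before this interval, and the orbit leaves it near a good point. If $\mu'(0)>0$, all small $s>0$ are safe, so $\tau=\tau_0$.

If $\mu'(0)<0$, set

$$\eta=-\mu(p),\qquad s=\eta^{1+\rho}q,\qquad e^{-\sigma u}=\eta y .$$

Then $v=\eta qy^{-\rho}$, and the nonleading components of $w/\eta$ carry positive powers of $\eta$. Hence, as $p\downarrow0$,

$$h_k/\eta\longrightarrow-1+\beta qy^{-\rho(0)}+ay \tag{9}$$

in $C^2$ on compact subsets of $\{q>0,\,y>0\}$. The limit increases with $q$ and vanishes on the graph $q=y^{\rho(0)}(1-ay)/\beta$. This graph has a unique nondegenerate maximum $q^*>0$, since its logarithm has negative second derivative.

By (8), a violation requires $y\le2/a$ and $q\le2y^\rho/\beta$. All violations with $q\ge q^*/2$ thus lie in a fixed compact set, where (9) applies. The largest unsafe $q$ is therefore $q^*+o(1)$. At that value the orbit has a simple grazing contact, with nonzero derivative in $q$. Since $s_t<0$ and $p^{\rho(p)}\sim p^{\rho(0)}$, we obtain row 4.

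### F. A Grazing or Connecting Separatrix

Again $s_t<0$ and $z^*$ has no contact, and now $e$ is strictly feasible. Keep the preceding notation. On the section $v=\varepsilon$, let $F(w,p)$ define the contact or the manifold $W^s(e')$. It satisfies (6). The orbit reaches the section after time $R=\lambda^{-1}\log(\varepsilon/s)$. Put

$$G(s,p)=F(e^{AR}w_0(s,p),p),\qquad \mu(p)=F(0,p).$$

Every zero of $G$ is unsafe, and (7) gives $G(s,0)=e^{-\sigma R}(P(R)+o(1))$. If the leading eigenvalues were nonreal, $G(\cdot,0)$ would take both signs strictly before $t^*$, contrary to Lemma 2(b). So the leading eigenvalue is real, and $P$ is a nonzero constant.

For a contact, $P>0$ by Lemma 2(a). The separatrix converges to $x_s$ and has no other contact, so $G>0$ implies safety.

For a connection, choose the sign of $F$ so that $P>0$. As $t\uparrow t^*$, the orbits accumulate on the separatrix of $e'$ on the side $F>0$. It is regular, has no bad point by Lemma 2, and has no contact by (G1). It is therefore good. Since $\Gamma$ and $e'$ are also strictly feasible, $G>0$ again implies safety.

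Next, differentiate the exit coordinate:

$$s\,\partial_s(e^{AR}w_0)=-\lambda^{-1}Ae^{AR}w_0+se^{AR}\partial_sw_0 .$$

The spectral gap now gives, for some $a>0$ and as $(s,p)\to0$,

$$G=\mu(p)+(a+o(1))s^{\sigma/\lambda},\qquad sG_s=\frac\sigma\lambda\,(a+o(1))s^{\sigma/\lambda}. \tag{10}$$

If $\mu'(0)>0$, then $G>0$ and $\tau=\tau_0$. Otherwise $G$ has a unique small zero, which is simple and satisfies $s\sim(-\mu(p)/a)^{\lambda/\sigma}$. Larger values of $s$ near $z^*$ are safe. This is row 5.

### G. Type-2 UEPs and Index-1 Saddle-Nodes

In these cases $v$ accounts for all the permitted defining functions. Thus $z^*$ has no contact, and at a saddle-node its entry point has $\xi=\xi^*<0$. By (G1) and (G2), no equilibrium or separatrix in $K_0\cap\{V\le V(e)\}$ has a contact, and the fan is regular.

Consider the *exit point* of an orbit on $|v|=\varepsilon$ for type 2, or on $\xi^2+v^2=\varepsilon^2$ for a saddle-node. Choose $\varepsilon$ small and then $U$ large, so that entry occurs inside this surface and the orbit is strictly feasible until exit. The fan meets the surface in a circle or a closed half circle $C$.

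**Lemma 4.** *Let $y\in C$ be neither good nor bad. Then $y$ is not on a separatrix, and near $(y,0)$ there is a defining function $F$ of mechanism 2 or 3 that vanishes at $(y,0)$ and has nonzero derivative along $C$. For $p>0$, each of the local sets $\{F>0\}$ and $\{F<0\}$ consists entirely of states in $S_p$, or entirely of states outside $S_p$.*

*Proof.* The orbit of $y$ has no bad point, so it lies in $K_0$. It is not a separatrix, by Lemma 3. If it converges to a sink, that sink is $x_s$, and the orbit must have a contact because $y$ is not good. Then (G4) gives the conclusion.

Otherwise it is a transversal connection to a type-1 equilibrium, and is strictly feasible by (G4). By Lemma 3, the initial arc of each separatrix of that equilibrium is good or bad. These two arcs determine the two sides of its stable manifold. ∎

*Nonreal unstable eigenvalues.* At $p=0$, the entry coordinate is $v=v_t\,(t-t^*)+o(t-t^*)$ with $v_t\ne0$. As $t\uparrow t^*$, the exit point approaches $C$ and winds around it infinitely often. Lemma 2(a) excludes bad points on $C$. Lemma 2(b) excludes the points of Lemma 4, since each sufficiently late passage would change the sign of $F$. So all of $C$ is good. The entry coordinate $v(t,p)$ is a local diffeomorphism and vanishes only at $z^*$. Hence (J) holds.

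*Real eigenvalues.* Set aside for now a saddle-node with $g_p<0$. In the other cases we construct a $C^r$ curve $\tau_c(p)$ with $\tau_c(0)=t^*$, and a scale $\eta(p)\to0$. Writing $t=\tau_c(p)+\eta(p)q$, they will have two properties.

**(P1)** As $p\downarrow0$, the exit point converges in $C^1$, on bounded $q$-intervals, to a regular parametrization $y(q)$ of an open half circle in $C$. Its ends $y(\pm\infty)$ lie on separatrices.

**(P2)** The exit point tends to $y(\pm\infty)$ when $z\to z^*$ and $q\to\pm\infty$. It also tends to $y(-\infty)$ when $p=0$ and $t\uparrow t^*$.

For type 2, write $v=(v_1,v_2)$ and $\rho=\lambda_2(p)/\lambda_1(p)>1$. Let $\tau_c$ be the curve on which $v_2=0$ at entry. By (G2), we may choose signs so that $\partial_tv_2>0$, and so that $v_1=\kappa p+O(p^2)$ on this curve with $\kappa>0$. Take $\eta=p^\rho$.

The first integral $Q=v_2/|v_1|^\rho$ parametrizes the half circle $v_1>0$. For bounded $q$, we have $v_1\sim\kappa p$, and $Q$ converges in $C^1$ to a positive multiple of $q$. The passage time tends to infinity with bounded $q$-derivative, so the exit value of $w$ tends to zero in $C^1$. This proves (P1). Property (P2) follows from

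$$|Q|\ \ge\ \mathrm{const}\cdot\frac{|t-\tau_c|}{p^\rho+|t-\tau_c|^\rho}.$$

For a saddle-node, let $\tau_c$ be the curve on which $v=0$ at entry, with signs chosen so that $v_t>0$. If $g_p>0$, then $0<g\le\mathrm{const}\cdot(p+\xi^2)$ for $p>0$. Define

$$Q=v\exp\int_\xi^\varepsilon\frac\lambda g\,d\xi',\qquad \eta(p)=\exp\Big(-\int_{\xi^*}^{\varepsilon}\frac\lambda g\,d\xi'\Big)=O(e^{-c/\sqrt p}). \tag{11}$$

The function $Q$ is a first integral. At $p=0$ it is defined for $\xi>0$ and parametrizes the open half circle, which the flow crosses transversally. The entry value of $\xi$ stays away from zero. Hence $|Q|$ is comparable to $|q|$, and $Q\to v_tq$ in $C^1$ on bounded intervals.

For bounded $q$, the exit value of $\xi$ is positive and bounded away from zero. The transition matrix for $w$ then splits into three factors. The middle one runs from $\xi^*$ to $\varepsilon$, is independent of $q$, and tends to zero. The outer two are bounded in $C^1$. This proves (P1).

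As $z\to z^*$, the passage time tends to infinity, so at exit $w\to0$ and $\liminf\xi\ge0$. If $|Q|\to\infty$, the exit value of $\xi$ cannot stay above a positive constant, by (11). At $p=0$ it is negative. This proves (P2).

We now apply (P1) and (P2). By Lemmas 2 and 4, $y(-\infty)$ is good. If every $y(q)$, $q\in[-\infty,\infty]$, is good, compactness gives (J).

Otherwise, let $q^*$ be the first value at which $y(q)$ is not good. The point $y(q^*)$ is a limit of good points, so it is not bad. Lemma 4 shows that $q^*$ is finite and supplies a function $F$. By (P1), the value of $F$ at exit has a unique simple zero $q(p)\to q^*$ near $q^*$. The side preceding this zero contains good points, so it is safe. All earlier times near $t^*$ are safe by (P1), (P2) and compactness. Therefore

$$\tau(p)=\tau_c(p)+(q^*+o(1))\,\eta(p). \tag{12}$$

Finally, consider the saddle-node with $g_p<0$. Orbits with small $v<0$ spend a long time near $e$, and exit close to $(\xi,v,w)=(0,-\varepsilon,0)$. This also holds at $p=0$, so that point is good by Lemmas 2 and 3. Entry points with $v=0$ lie on the stable manifold of the new type-1 equilibrium. Hence $\tau=\tau_c$.

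For type 2, take $r>\rho+1$ and replace $\tau_c$ by its Taylor polynomial. This gives row 7. For the saddle-node, $r$ is arbitrary, so $\tau$ has a Taylor expansion to every order whenever (C) holds. Borel's lemma supplies a smooth $\tau_0$ with this expansion, which gives row 8.

### H. Index-0 Saddle-Nodes

If $g_p>0$, then $e$ is good by Lemmas 2 and 3, and Section III-D applies.

If $g_p<0$, points with $\xi<0$ are bad, so the entry point of $z^*$ has $\xi=0$. By (G2), $z^*$ has no contact and $\xi_t\ne0$. Lemma 2 forces $\xi_t<0$. The orbits of earlier clearing times accumulate on the outgoing separatrix, which is therefore good.

For small $p>0$, let $\xi_+(p)\sim c\sqrt p$ be the larger zero of $g$. Entry points with $\xi>\xi_+$ leave near the separatrix and are safe. The surface $\xi=\xi_+$ is the stable manifold of the new type-1 equilibrium. This gives the square-root branch of row 6 and completes the proof of Proposition 1. ∎

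### I. Proof of Theorem 1

Fix $p_0$ and one side of it, and let $t^*$ be the lower limit of $\tau$ from that side. The point $(t^*,p_0)$ is exposed. It is also a limit of unsafe points from that side, so (J) is impossible and (C) holds. This proves (iii).

Thus every $p_0$ has a neighborhood on each side of which $\tau$ is smooth and follows one mechanism. Cover $I$ by finitely many such intervals, and let $\Sigma$ consist of their centers and endpoints in $I$. This proves (i).

For (ii), take $t^*=\tau(p_0)$. By lower semicontinuity, this point is exposed from both sides. Its limit equilibrium, its defining functions and the curves $\tau_0,\tau_c$ are the same on both sides, and alternative (J) is a jump. If $e=x_s$, there is at least one contact, because the point is unsafe. If $e$ is an index-0 saddle-node, the splitting side shows that there is no contact, so (J) holds on the other side. Combining the two sides in each case gives Table I. ∎

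## IV. Consequences for Computation and Large Scale Systems

Both corollaries assume the setting of Theorem 1. The first says that local sensitivities and finitely many jumps account for the entire change in the CCT.

**Corollary 1.** *For $p_a<p_b$ outside $\Sigma$,*

$$\tau(p_b)-\tau(p_a)=-\int_{p_a}^{p_b}\frac{m_p}{m_t}\,dp+\sum_{p\in\Sigma\cap(p_a,p_b)}\big(\tau(p+)-\tau(p-)\big),$$

*where $m$ belongs to the active mechanism and the integral converges as an improper integral.*

*Proof.* Integrate (3) on each component of $I\setminus\Sigma$ and use (iii). ∎

The second says when a first order prediction survives a structural change.

**Corollary 2.** *Let $\tau$ be continuous at an interior point $p_0$. Unless the critical orbit converges to a type-1 UEP with a real leading stable eigenvalue, there are finite constants $c_1,c_2$ such that*

$$\tau(p_0+\delta)=\tau(p_0)+\min(c_1\delta,c_2\delta)+o(\delta).$$

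*They differ only in row 2, where they are the sensitivities (3) of the two mechanisms.*

*Proof.* Rows 4 and 5 are excluded by hypothesis, and row 6 by continuity. In rows 1, 3, 7 and 8, a continuous $\tau$ is differentiable. ∎

Consider a lossless system of at least two machines and an infinite bus. At a type-1 UEP, the undamped linearization has one real pair of eigenvalues and at least one imaginary pair. With sufficiently small positive damping, the leading stable eigenvalues are therefore nonreal, and rows 4 and 5 cannot occur at that UEP.

## V. Results

### A. Power Laws and the Single Machine System

For the single machine system studied in [1],

$$\dot x_1=x_2,\qquad M\dot x_2=P_m-\sin x_1-Dx_2,$$

with $D>0$ and $0<P_m<1$, the UEP eigenvalues $\lambda$ and $-\sigma$ solve $M\nu^2+D\nu-\sqrt{1-P_m^2}=0$. Thus $\sigma=\lambda+D/M>\lambda$. For example, $D=0.5$, $M=0.25$ and $P_m=0.5$ give $\lambda/\sigma\approx0.36$.

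Row 4 corresponds to an angle limit passing through the UEP. Row 5 corresponds to an under-frequency limit touching the backswing from the UEP. Whenever row 5 occurs in this model, the CCT is continuous but has an infinite one-sided slope. By Corollary 2, this cannot happen at a type-1 UEP whose leading stable eigenvalues are nonreal. A single machine equivalent can therefore misrepresent the type of singularity.

Both power laws do occur. In this and the following examples, let $\Omega=\{|x|<4\}$, $h_2=9-|x|^2$, $I=[-0.05,0.05]$ and $T=3$. Take

$$\dot\xi=\xi(\xi-1),\qquad \dot w=-\sqrt2\,w,\qquad \gamma=(t,0.1).$$

With either $h_1=p+1-\xi+w$ or $h_1=p+(\xi-\tfrac12)^2+w$, we have $\tau(0)=1$. The first constraint gives row 4 at $p=0$, and the second gives row 5.

### B. Infinitely Many Safe Windows

On $\mathbb R\times\mathbb C$, take

$$\dot\xi=\xi(\xi-1),\quad \dot w=(-\sqrt2+i)w,\quad h_1=p+(\xi-\tfrac12)^2+\operatorname{Re}w,\quad \gamma=(t,0.1).$$

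Assumptions (A1)–(A4) hold, with $V=\xi^2/2-\xi^3/3+|w|^2$ and $B=E=\emptyset$.

Let $\theta$ be any sufficiently small perturbation. The fault-on trajectory crosses $\xi=1$ at a time $t_u$, and all $t\ge t_u$ are unsafe. The separatrix that converges to the origin grazes $h_1=0$ at a value $p_0$ near $0$. For $t<t_u$ and $(t,p)$ near $(t_u,p_0)$, safety is equivalent to

$$p-p_0+G_0(t)>0,$$

where $G_0$ is the grazing minimum at $p_0$. By the calculation in Section III-F, $G_0(t)$ tends to zero and changes sign infinitely often as $t\uparrow t_u$. So there are infinitely many safe windows at $p_0$.

For $p$ slightly below $p_0$, the supremum of the safe times is less than $t_u$, and it tends to $t_u$ as $p\uparrow p_0$. It never takes a value at which $G_0<0$. By the intermediate value theorem, it has infinitely many discontinuities.

Theorem 1 would therefore be false if the CCT were defined by the last safe clearing time. The example also shows that a bisection between a safe and an unsafe time need not locate (2).

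### C. A Periodic Orbit on the Stability Boundary

On $\mathbb C\times\mathbb R$, take

$$\dot\zeta=(|\zeta|^2-1+i)\zeta,\quad \dot w=-w,\quad h_1=p+|\zeta-\tfrac12|^2+w,\quad \gamma=(-t,1).$$

The only equilibrium is the SEP, and $\{|\zeta|=1,\ w=0\}$ is a hyperbolic periodic orbit. Every assumption except (A2) holds.

Let $\theta$ be any sufficiently small perturbation. Then $h_1$ increases with $w$. On $w=0$ it has a unique minimum, at a point $\zeta_0$ near $\tfrac12$, and the minimum value vanishes at some $p_0$. Let $t_u$ be the time at which $\gamma$ crosses $|\zeta|=1$. Since $w>0$ along the post-fault orbits, $\tau(p_0)=t_u$.

As $t\uparrow t_u$, the orbit makes arbitrarily many turns before reaching a given radius below one. Some of these orbits pass over $\zeta_0$ with arbitrarily small $w$. Hence $\tau(p)<t_u$ for $p<p_0$, and lower semicontinuity gives $\tau(p)\to t_u$ as $p\uparrow p_0$.

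There are also times $t_j\uparrow t_u$ whose orbits pass over $\zeta=-\tfrac12$. Their projections lie on a single spiral, which stays a positive distance from $\zeta_0$. All the $t_j$ are therefore safe throughout one neighborhood of $p_0$, and $\tau$ omits these values there. So $\tau$ has infinitely many discontinuities, and (A2) cannot be dropped.

## VI. Conclusions

For systems satisfying (A1)–(A4), with generic constraints and fault-on trajectory, three sensitivity formulas govern the CCT at all but finitely many values of a scalar parameter. Table I describes every remaining value. Finiteness comes from the definition of the CCT as a first failure, and it holds even when the set of safe clearing times bifurcates infinitely often.

The conditions on the post-fault field are hypotheses, and we have not verified them for any particular multi-machine network. Simultaneous variation of several parameters and differential-algebraic models with singular surfaces are not covered.
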